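\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Nall}{N_{\mathrm{all}}}
\newcommand{\Neq}{N_{\mathrm{eq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Dimension Lower Bounds for Nonlinear SGD:\\
Heavy-tailed Noise and the Price of Rotation Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the complexity of smooth non-convex optimization depends on the dimension $d$ when the gradient noise has independent, symmetric, power-law coordinates with tail index $p\in(1,2)$. For this noise, the guarantees of Armacki, Yu, Bajovi\'c, Jakoveti\'c and Kar deteriorate polynomially in $d$ for sign SGD and exponentially for normalized SGD. We show that the exponential loss comes from the analysis, but that a polynomial gap is real and affects \emph{every} rotation-equivariant method, whatever its memory or computing power. Let $K=L\Delta/\epsilon^2$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\epsilon$ the target gradient norm. For $K$ between a constant and $d/\log(2d+1/\epsilon)$, the minimax number of stochastic gradients is $\Theta(K+Kd/\epsilon^2)$, and over rotation-equivariant methods it is
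\[
\Theta\big(K+Kd/\epsilon^2+\min\{d,\,Kd^{2/p}/\epsilon^2\}\big).
\]
The ratio can be as large as $d^{2/p-1}$, although all norms are Euclidean. The transition is sharp. With $(1-\gamma)d$ queries, no equivariant method improves on normalized SGD by more than a constant factor. With $(1+\gamma)d$ queries, an equivariant method can learn a basis in which it attains the component-wise rate. SGD with a joint nonlinearity never makes this transition: its mean-squared error on a quadratic is $\Omega(d^{2/p}/t)$ for every step-size schedule.
\end{abstract}

\section{Introduction}

Many learning tasks take the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where the cost $f$ is smooth, possibly non-convex, and accessible only through noisy gradients. When the noise is heavy-tailed, it is common to pass each gradient through a bounded nonlinearity before taking a step of stochastic gradient descent (SGD). The nonlinearity is either \emph{component-wise}, like the sign, or \emph{joint}, like normalization, which only rescales the gradient.

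Armacki, Yu, Bajovi\'c, Jakoveti\'c and Kar \cite{source} proved that, under symmetric noise, both families achieve the mean-squared error (MSE) rate $\widetilde{\bigO}(t^{-1/2})$ and satisfy large deviation upper bounds with the same decay rate. In their results the two families differ only through constants. Their Example 1 evaluates these constants for noise with independent power-law coordinates. In the infinite-variance range, their rate function is of order $d^{-4}$ for the sign and exponentially small in $d$ for normalization, from which they conclude that the sign scales better with the dimension.

That conclusion rests on a comparison of two upper bounds. This paper finds the true dependence on $d$ for the same noise and identifies its cause. A typical coordinate of the noise has size one, but the Euclidean norm of the noise is of order $d^{1/p}\gg\sqrt d$ and is carried by a few coordinates. A component-wise method discards these coordinates. A method with no preferred basis must first learn the axes, and we show that this takes $(1+o(1))d$ samples. Table \ref{tab:comp} summarizes the results.

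\begin{table}[t]
\caption{\footnotesize Stochastic gradients needed to reach $\|\nabla f\|\le\epsilon$ under the noise of \cite[Example 1]{source}, with $K=L\Delta/\epsilon^2$. The middle column results from tuning a constant step-size with the constants computed in that example. The $\Theta$ entries hold under Assumption \ref{as:dim}.}
\label{tab:comp}
\centering\small
\begin{tabular}{lcc}
\toprule
Method & Constants of \cite{source}, $\epsilon\le1$ & This paper\\
\midrule
Sign & $\bigO(Kd^3/\epsilon^2)$ & $\bigO(Kd+Kd/\epsilon^2)$\\
Normalization & $\bigO(K(2/p)^{2d}/\epsilon^2)$ & $\bigO(K+Kd^{2/p}/\epsilon^2)$\\
\midrule
Best method & -- & $\Theta(K+Kd/\epsilon^2)$\\
Best equivariant method & -- & $\Theta(K+Kd/\epsilon^2+\min\{d,Kd^{2/p}/\epsilon^2\})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review} Three lines of work are closest to ours.

\paragraph{Guarantees under symmetric noise} Sign and clipped SGD are analyzed in \cite{bernstein,chen}, and the general nonlinear framework in \cite{jakovetic,source,unified,sharp}. The last of these works obtains the complexity $\bigO(\epsilon^{-4})$ with high probability. Component-wise medians are used in \cite{puchkin}, and SGD with the median of three samples appears in \cite{tyurin}. Our upper bounds in Theorem \ref{thm:upper} are routine variants of these results, with the dimension tracked.

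\paragraph{Component-wise versus joint methods} Under heavy tails, an advantage of component-wise methods is argued in \cite{zhang,source,yu} by comparing upper bounds. The works \cite{jiang,tao} prove lower bounds that separate SGD from AdaGrad and sign SGD. They concern finite-variance noise, and their separations use the $\ell_1$ norm of the gradient and non-Euclidean smoothness. In supervised learning, rotation-invariant algorithms are known to be suboptimal for sparse targets \cite{ng}. In our setting the class of costs and the criterion are rotation invariant, so the noise alone creates the gap.

\paragraph{Lower bounds for stationary points} The optimality claims in \cite{source,sharp} refer to the $\Omega(\epsilon^{-4})$ bound of \cite{arjevani}, which builds on \cite{carmon}. The noise used there is state-dependent, asymmetric and has no density, so that bound does not apply to the model of \cite{source}. The bounds in \cite{drori} concern SGD-type updates, and those in \cite{tails} concern the tail decay of SGD and clipped SGD in $t$. To our knowledge, no earlier lower bound separates rotation-equivariant from component-wise methods through the tails of the noise.

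\paragraph{Contributions}
\begin{enumerate}
\item We replace the exponentially small constant for normalization in \cite[Example 1]{source} by one of order $d^{-1/p}$, and show that no joint nonlinearity has a better one (Lemma \ref{lm:drift}).
\item We find the minimax complexity under this noise, including its dependence on $d$ (Theorem \ref{thm:all}). For $\epsilon\le1$ it is attained by sign SGD.
\item Our main result, Theorem \ref{thm:eq}, gives the complexity of the class of all rotation-equivariant methods and locates a sharp transition at $d$ queries.
\item For joint nonlinearities, we show that the factor $d^{2/p}$ persists in the strongly convex MSE at all horizons (Theorem \ref{thm:joint}).
\end{enumerate}

\paragraph{Technical challenges} Since the noise law is prescribed, it cannot be designed to conceal the next coordinate of a chain, as it is in \cite{arjevani}. We build a cost that reveals a new direction only after the previous one has been estimated in Euclidean norm. We then need to bound what one sample tells an equivariant method, and a second-moment calculation fails because the variance is infinite. We resolve this by giving the method, in advance, the axes on which the largest noise entries will fall. Finally, the matching upper bound requires learning a basis from barely more than $d$ samples, which we do by counting the vertices of a random polytope.

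\paragraph{Paper organization} Section \ref{sec:prelim} defines the complexity measures and Section \ref{sec:framework} the methods. Section \ref{sec:main} states the results and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\paragraph{Notation} We write $[m]=\{1,\ldots,m\}$, and $e_1,\ldots,e_d$ for the standard basis. The Euclidean and operator norms are $\|\cdot\|$, while $\|\cdot\|_p$ and $\|\cdot\|_F$ are the $\ell_p$ and Frobenius norms. Positive constants $c,C$, and those in asymptotic notation, depend only on $p$ and may change between lines. A subscript, as in $C_\gamma$, indicates a further dependence. Throughout, $d\ge16$ and
\[
\sigma:=d^{1/p},\qquad K:=L\Delta/\epsilon^2 .
\]

\section{Preliminaries}\label{sec:prelim}

At time $t$, a \emph{method} queries a point $x^{(t)}$ and receives $g^{(t)}=\nabla f(x^{(t)})+z^{(t)}$, where $z^{(t)}$ is fresh noise. The query can be any measurable function of the earlier answers and an independent random seed. The method may know $p,d,L,\Delta$ and $\epsilon$.

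A method is \emph{rotation-equivariant}, or simply \emph{equivariant}, if for every orthogonal matrix $Q$, its queries for the cost $f(Q^\top\cdot)$ and noise $\{Qz^{(t)}\}$ are distributed as $Q$ times its queries for the cost $f$ and noise $\{z^{(t)}\}$.

As in \cite{source}, performance is measured by $X_t=\min_{k\in[t]}\|\nabla f(x^{(k)})\|^2$. Let $\Nall$ be the least $t$ for which some method guarantees $\Pb(X_t\le\epsilon^2)\ge1/2$ for every cost satisfying Assumption \ref{as:cost} below, with noise as in Assumption \ref{as:noise}. Let $\Neq$ be the same quantity over equivariant methods. A method need not recognize its best query, which only strengthens the lower bounds.

\section{Nonlinear SGD Framework}\label{sec:framework}

Nonlinear SGD starts from $x^{(1)}=0$ and iterates
\begin{equation}\label{eq:update}
x^{(t+1)}=x^{(t)}-\eta_t\Psi(g^{(t)}).
\end{equation}
A component-wise map $\Psi$ applies one scalar function to every coordinate, for example the sign or clipping to an interval. A bounded map is \emph{joint} if $\Psi(x)=x\,\calN(\|x\|)$, where $\calN>0$ is non-increasing and $a\mapsto a\calN(a)$ is non-decreasing on $(0,\infty)$. This covers all the joint maps of \cite{source}, in particular normalization $x/\|x\|$ and norm clipping. We also use \emph{median SGD}, which queries each iterate three times and steps along the component-wise median of the answers.

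SGD with a joint nonlinearity is equivariant. So are its variants with momentum, mini-batches or geometric medians, as well as AdaGrad-Norm, full-matrix AdaGrad, and any component-wise method run in a uniformly random basis.

\section{Main Results}\label{sec:main}

Subsection \ref{sub:as} lists the assumptions and Subsection \ref{sub:res} gives the upper and lower bounds.

\subsection{Assumptions}\label{sub:as}

\begin{assump}\label{as:cost}
The gradient of $f:\R^d\to\R$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assump}

\begin{assump}\label{as:noise}
The vectors $z^{(t)}$ are independent copies of a vector $z$ whose coordinates are independent, with density $\rho(s)=\frac p2(1+|s|)^{-p-1}$ for some $p\in(1,2)$.
\end{assump}

This is the noise of \cite[Example 1]{source}, whose parameter $\kappa$ equals $p+1$. The next assumption is used only in Theorems \ref{thm:all} and \ref{thm:eq}.

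\begin{assump}\label{as:dim}
$K_0\le K\le d/\log(2d+1/\epsilon)$, where $K_0$ is a sufficiently large constant.
\end{assump}

\begin{remark}
As in \cite{carmon,arjevani}, the hard cost uses about $K$ orthogonal directions, so the dimension must exceed $K$. Here a logarithmic margin suffices. Note that a large $K_0$ forces $d$ to be large.
\end{remark}

\subsection{Guarantees and Lower Bounds}\label{sub:res}

Let $\Phi(x)=\E\Psi(x+z)$. The analysis in \cite{source} rests on an inequality of the form $\ip{\Phi(x)}{x}\ge\min\{\alpha\|x\|,\beta\|x\|^2\}$. We first determine its constants.

\begin{lemma}\label{lm:drift}
Under Assumption \ref{as:noise}, the following hold for all $x\in\R^d$.
\begin{enumerate}
\item For the sign, $\ip{\Phi(x)}{x}\ge\|x\|^2/(1+\|x\|)$.
\item For normalization, $\ip{\Phi(x)}{x}\ge c\|x\|^2/(\sigma+\|x\|)$.
\item For every joint map, $\|\Phi(x)\|\le C\calN(\sigma)\|x\|$ and $\E\|\Psi(x+z)\|^2\ge c\,\sigma^2\calN(\sigma)^2$.
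\end{enumerate}
\end{lemma}

\begin{remark}
For normalization one can thus take $\beta=cd^{-1/p}$ in place of $(p/2)^d$. This order is optimal among joint maps bounded by one, since they satisfy $\calN(\sigma)\le1/\sigma$. With the new constants, the rate functions in \cite[Example 1]{source} become of order $d^{-2/p}$ for normalization and $d^{-2}$ for the sign. Their order is then reversed, so the comparison has to be settled by lower bounds.
\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:cost} and \ref{as:noise} hold and let $K\ge1$. With a suitable constant step-size, $\Pb(X_t\le\epsilon^2)\ge2/3$ for some $t=\bigO(K+KV/\epsilon^2)$, where
\begin{enumerate}
\item $V=d(1+\epsilon^2)$ for the sign;
\item $V=d^{2/p}$ for normalization;
\item $V=d\epsilon^{2-p}$ for component-wise clipping at level $2\epsilon$, if $\epsilon\ge1$;
\item $V=d$ for median SGD.
\end{enumerate}
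\end{theorem}

The last bound cannot be improved by any method.

\begin{theorem}\label{thm:all}
Under Assumptions \ref{as:cost}--\ref{as:dim}, $\Nall=\Theta(K+Kd/\epsilon^2)$.
\end{theorem}

In particular, for $\epsilon\le1$ sign SGD is optimal in $L,\Delta,\epsilon$ and $d$ simultaneously, and the exponent in the rate $t^{-1/2}$ of \cite{source} is optimal within that paper's own noise model. We now state the main result.

\begin{theorem}\label{thm:eq}
Let $\gamma\in(0,1/2)$ and let Assumptions \ref{as:cost}--\ref{as:dim} hold, with $K_0$ depending on $p$ and $\gamma$. Then
\begin{align}
\Neq&\ge\min\big\{(1-\gamma)d,\ c_\gamma Kd^{2/p}/\epsilon^2\big\},\label{eq:lower}\\
\Neq&\le\min\big\{(1+\gamma)d+C_\gamma(K+Kd/\epsilon^2),\ C(K+Kd^{2/p}/\epsilon^2)\big\}.\label{eq:upper}
\end{align}
Consequently, $\Neq=\Theta\big(K+Kd/\epsilon^2+\min\{d,Kd^{2/p}/\epsilon^2\}\big)$.
\end{theorem}

The gap between $\Neq$ and $\Nall$ appears when the number of queries is at most of the order of the number of parameters. The scaling $\epsilon^2=\theta d$, which prescribes a fixed accuracy per coordinate, shows it clearly. Substituting into Theorems \ref{thm:all} and \ref{thm:eq} gives the following.

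\begin{corollary}\label{cor}
Fix $\theta>0$ and $a\in(0,1)$. Let $\epsilon^2=\theta d$, $K=d^a$ and $d\to\infty$. Then, with constants depending on $p$ and $\theta$,
\[
\Nall=\Theta(d^a),\qquad
\Neq=\begin{cases}\Theta(d^{\,a+2/p-1}),&a\le2-2/p,\\ (1+o(1))\,d,&a>2-2/p.\end{cases}
\]
\end{corollary}

\begin{remark}
In the first regime, normalized SGD is optimal among equivariant methods and loses a factor $d^{2/p-1}$, whose exponent tends to one as $p\to1$. Component-wise clipping needs $\bigO(d^{\,a+1-p/2})$ queries, and $1-p/2<2/p-1$. Thus a memoryless method from the framework of \cite{source} is polynomially faster than every equivariant method. In the second regime, the leading term of $\Neq$ does not depend on $L$, $\Delta$, $\epsilon$ or $p$.
\end{remark}

The first bound in \eqref{eq:upper} relies on the next lemma.

\begin{lemma}\label{lm:basis}
Let Assumption \ref{as:noise} hold and let $\gamma\in(0,1/2)$. There are $M,\Lambda,d_0$, depending only on $p$ and $\gamma$, such that the following holds for $d\ge d_0$. Fix $g\in\R^d$ and let $g^{(k)}=g+z^{(k)}$ for $k\le(1+\gamma)d$. Call a unit vector $v$ \emph{quiet} if some interval of length $2M$ contains at least $(1+\gamma/2)d$ of the numbers $\ip{v}{g^{(k)}}$. With probability at least $5/6$, the vectors $e_1,\ldots,e_d$ are quiet and every quiet vector satisfies $\|v\|_p\le\Lambda$.
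\end{lemma}

\begin{remark}
The scale of $\ip vz$ is $\|v\|_p$, so any orthonormal basis of quiet vectors serves as well as the true axes. Finding one is a weak form of independent component analysis. That problem is solved in polynomial time for heavy-tailed sources in \cite{anderson}, and its sample complexity is shown to be linear in $d$ for unit-variance sources under moment conditions in \cite{auddy}. Lemma \ref{lm:basis} gives the leading constant one for our weaker goal. We do not claim that the search is computationally efficient.
\end{remark}

Finally, SGD with a joint nonlinearity never learns the axes.

\begin{theorem}\label{thm:joint}
Let Assumption \ref{as:noise} hold and let $f(x)=\frac\mu2\|x-x^\star\|^2$, with $\mu>0$ and $x^\star\ne0$. Run \eqref{eq:update} with any deterministic positive step-sizes and any deterministic sequence of joint maps $\Psi_t$. Then, for all $t\ge1$,
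\[
\E\|\nabla f(x^{(t)})\|^2\ge\Big(\|\nabla f(0)\|^{-2}+Ct\,d^{-2/p}\Big)^{-1}.
\]
\end{theorem}

On this cost, median SGD with step-size $1/(\mu k)$ in iteration $k$ averages independent medians and has error $\bigO(d/t)$. The factor $d^{2/p-1}$ therefore remains as $t\to\infty$.

\section{Conclusion}\label{sec:conc}

For the noise of \cite[Example 1]{source}, the effective variance is $d$ for the best component-wise method and $d^{2/p}$ for normalization. No method improves the first value. Equivariant methods improve the second only once they have seen about $d$ samples. Two questions remain open: whether the transition at $d$ samples can be attained in polynomial time, and what the non-convex complexity of SGD with joint nonlinearities is beyond $d$ queries, where our lower bound covers only the strongly convex MSE.

\begin{thebibliography}{99}\small
\bibitem{source} A. Armacki, S. Yu, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: heavy-tailed noise and power of symmetry. arXiv:2410.15637, 2024.
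\bibitem{unified} A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Nonlinear stochastic gradient descent and heavy-tailed noise: a unified framework and high-probability guarantees. arXiv:2410.13954, 2024.
\bibitem{sharp} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.
\bibitem{tails} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, S. Kar, A. H. Sayed. Tight long-term tail decay of (clipped) SGD in non-convex optimization. arXiv:2602.05657, 2026.
\bibitem{anderson} J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. FOCS, 2015.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
\bibitem{auddy} A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
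\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. Flavors of Geometry, 1997.
\bibitem{bernstein} J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
\bibitem{chen} X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. NeurIPS, 2020.
\bibitem{drori} Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
\bibitem{jakovetic} D. Jakoveti\'c, D. Bajovi\'c, A. K. Sahu, S. Kar, N. Milo\v sevi\'c, D. Stamenkovi\'c. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. SIAM J. Optim., 2023.
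\bibitem{jiang} R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: upper and lower bounds in stochastic non-convex optimization. COLT, 2025.
\bibitem{ng} A. Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
\bibitem{puchkin} N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. AISTATS, 2024.
\bibitem{vamp} S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
\bibitem{tao} H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: a theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
\bibitem{tyurin} A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{yu} D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.
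\bibitem{zeroth} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem{zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.
\end{thebibliography}

\appendix

\section{Introduction}

Subsection \ref{app:noise} collects estimates on the noise, and Subsection \ref{app:upper} proves Lemma \ref{lm:drift} and Theorem \ref{thm:upper}. Subsection \ref{app:cost} constructs the hard cost. Subsections \ref{app:all}--\ref{app:joint} prove the remaining results. We use the following bound from \cite[Lemma 2.2]{ball}: if $u$ is uniform on the unit sphere of $\R^k$ and $\|q\|\le1$, then
\begin{equation}\label{eq:cap}
\Pb(\ip uq\ge s)\le e^{-ks^2/2}\qquad\text{for all }s>0.
\end{equation}

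\section{Missing Proofs}

\subsection{Properties of the noise}\label{app:noise}

Since $\Pb(|z_i|>s)=(1+s)^{-p}\le s^{-p}$, integration gives
\begin{equation}\label{eq:trunc}
\E\min\{z_i^2,s^2\}\le Cs^{2-p}\qquad\text{for all }s>0.
\end{equation}

\begin{lemma}\label{lm:noise}
Under Assumption \ref{as:noise}, the following hold for $v\ne0$ and $s>0$.
\begin{enumerate}
\item $\Pb(|\ip vz|>s)\le C\|v\|_p^p\,s^{-p}$ and $\Pb(\|z\|>s\sigma)\le Cs^{-p}$.
\item The density of $\ip vz$ is at most $C/\|v\|_p$.
\item Let $\gamma\in(0,1]$ and $d\ge8/\gamma$. If $A\in\R^{d\times d}$ satisfies $\|A\|\le1$ and $\|A\|_F^2\ge\gamma d$, then $\E\|Az+b\|^{-2}\le C_\gamma\sigma^{-2}$ for every $b\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Given the $|z_i|$, the signs are independent and uniform. Chebyshev's inequality then bounds the first probability by $\E\min\{1,\sum_iv_i^2z_i^2/s^2\}$. The second is at most $\E\min\{1,\|z\|^2/(s\sigma)^2\}$. Both claims follow from the subadditivity of $\min\{1,\cdot\}$ and \eqref{eq:trunc}.

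2. Let $\varphi$ be the characteristic function of $z_1$. For $|s|\le1$ we have $1-\varphi(s)\ge(1-\cos1)\Pb(1\le|sz_1|\le2)\ge c|s|^p$. Away from zero, $\varphi$ is continuous and $|\varphi|<1$, and two integrations by parts give $\varphi(s)=\bigO(s^{-2})$. Hence
\begin{equation}\label{eq:cf}
|\varphi(s)|\le(1+c|s|^p)^{-1}\qquad\text{for all }s\in\R.
\end{equation}
It follows that $\prod_i|\varphi(sv_i)|\le(1+c|s|^p\|v\|_p^p)^{-1}$. As $p>1$, Fourier inversion gives the claim.

3. Let $h=A^\top\zeta$, where $\zeta$ is standard Gaussian. Let $h_*$ be the $k$-th largest of the $|h_i|$, with $k=\lceil\gamma d/2\rceil$. If $S\subset[d]$ omits $k-1$ indices, the covariance of the subvector $h_S$ has eigenvalues $\mu_i\in[0,1]$ with sum at least $\gamma d/2$. By concavity of the logarithm,
\[
\E e^{-\|h_S\|^2/s}=\prod_i(1+2\mu_i/s)^{-1/2}\le(1+2/s)^{-\gamma d/4}\le s^{\gamma d/4}.
\]
If $h_*^2\le s$, then $\|h_S\|^2\le sd$ for one such $S$. Thus $\Pb(h_*^2\le s)\le(2e\,s^{\gamma/4})^d$. Since $\gamma d/4\ge2$, this gives $\E h_*^{-2}\le2(2e)^{4/\gamma}$.

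Now use $\|y\|^{-2}=\int_0^\infty se^{-s^2\|y\|^2/2}ds$ and $e^{-s^2\|y\|^2/2}=\E e^{\mathrm is\ip\zeta y}$. By \eqref{eq:cf} and the inequality $(1+u)^k\ge(1+ku/2)^2$,
\[
\E\|Az+b\|^{-2}\le\E\int_0^\infty s\prod_i|\varphi(sh_i)|\,ds
\le\E\int_0^\infty\frac{s\,ds}{(1+ck\,s^ph_*^p/2)^2}=Ck^{-2/p}\,\E h_*^{-2}.
\]
The last integral converges because $p>1$.
\end{proof}

The next lemma will bound the progress made with one sample.

\begin{lemma}\label{lm:step}
Let $\gamma\in(0,1]$, $d\ge32/\gamma$ and $I\subset[d]$. Let $H$ be a subspace of dimension at least $\gamma d$ that is orthogonal to $e_i$ for all $i\in I$. Let $q\in H$ be a unit vector and let $\Pi'$ be the orthogonal projection onto $H\cap q^\perp$. Then, for every $a\in\R$,
\[
\E\left[\frac{(\ip qz+a)^2}{\|\Pi'z\|^2}\ \middle|\ \{i:|z_i|>\sigma\}=I\right]\le C_\gamma\Big(\frac1d+\frac{a^2}{\sigma^2}\Big).
\]
\end{lemma}

\begin{proof}
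The ratio does not depend on the coordinates in $I$, so we may instead condition on $\max_i|z_i|\le\sigma$. This event has probability at least $(1-1/d)^d\ge1/4$, so part 3 of Lemma \ref{lm:noise} remains valid with its constant multiplied by four. The conditioned coordinates are independent and symmetric. By \eqref{eq:trunc}, their variance is at most $C\sigma^{2-p}=C\sigma^2/d$.

The diagonal entries of $\Pi'$ lie in $[0,1]$ and sum to at least $\gamma d-1$. Split $[d]=S_1\cup S_2$ so that they sum to at least $\gamma d/4$ over each part. With $Y_l=\sum_{i\in S_l}q_iz_i$, the numerator is at most $3(Y_1^2+Y_2^2+a^2)$. Condition on the coordinates in $S_1$ and apply part 3 of Lemma \ref{lm:noise} to $\Pi'$ with its columns in $S_1$ set to zero. This gives
\[
\E\big[Y_1^2\|\Pi'z\|^{-2}\big]\le C_\gamma\sigma^{-2}\,\E Y_1^2\le C_\gamma/d.
\]
The term $Y_2$ is treated in the same way, and the last term contributes at most $C_\gamma a^2/\sigma^2$.
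\end{proof}

\subsection{Proofs of Lemma \ref{lm:drift} and Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lm:drift}]
1. We have $x_i\Phi_i(x)=|x_i|\,\Pb(|z_i|\le|x_i|)\ge x_i^2/(1+|x_i|)$. Sum over $i$.

2. Convexity of the norm and symmetry of $z$ give
\[
\ip{\Phi(x)}x\ge\E\Big[\tfrac12\big(\|z+x\|+\|z-x\|\big)-\|z\|\Big],
\]
and the integrand is non-negative. If $\ip xz^2\le\frac12\|x\|^2\|z\|^2$, then $\|z+x\|\|z-x\|\ge\|z\|^2$. The integrand is then at least
\[
\sqrt{\|z\|^2+\|x\|^2/2}-\|z\|\ge\frac{\|x\|^2}{4\|z\|+2\|x\|}.
\]
The matrix $\E[zz^\top/\|z\|^2]$ is $1/d$ times the identity, so the condition on $\ip xz$ fails with probability at most $2/d$. By Lemma \ref{lm:noise}, $\|z\|\le C\sigma$ with probability at least $3/4$. The claim follows.

3. Let $a=\|y\|\le a'=\|y'\|$. The monotonicity conditions give $0\le a(\calN(a)-\calN(a'))\le\calN(a')(a'-a)$, and hence $\|\Psi(y')-\Psi(y)\|\le2\calN(a')\|y'-y\|$. Now $\Phi(x)=\frac12\E[\Psi(z+x)-\Psi(z-x)]$, and one of $\|z\pm x\|$ is at least $\|z\|$. Therefore
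\[
\|\Phi(x)\|\le2\|x\|\,\E\calN(\|z\|)\le2\|x\|\,\calN(\sigma)\,\E\big[1+\sigma/\|z\|\big]\le C\calN(\sigma)\|x\|,
\]
by part 3 of Lemma \ref{lm:noise}. The same part shows that $\|x+z\|\ge c\sigma$ with probability at least $1/2$. The second claim follows from $\|\Psi(y)\|\ge\calN(\sigma)\min\{\|y\|,\sigma\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider a step $x^+=x-\eta h$, and let $\kappa=\ip{\E h}{\nabla f(x)}$, with expectations conditional on the past. Suppose that
\begin{equation}\label{eq:cond}
\kappa\ge0,\qquad\kappa\ge\kappa_0\ \text{ whenever }\|\nabla f(x)\|>\epsilon,\qquad\E\|h\|^2\le8\kappa+V_0.
\end{equation}
For $\eta=\min\{1/(8L),\kappa_0/(4LV_0)\}$, smoothness gives $\E f(x^+)\le f(x)-\eta\kappa/2+\eta\kappa_0/8$. Summing over $k$ iterations shows that all $k$ gradient norms exceed $\epsilon$ with probability at most $1/4+2\Delta/(k\eta\kappa_0)$. If $\kappa_0=c\epsilon^2$, this is at most $1/3$ for some $k=\bigO(K+KV_0/\epsilon^2)$. It remains to verify \eqref{eq:cond} with $\kappa_0=c\epsilon^2$.

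For the sign, take $h=(1+\epsilon)\Psi(g)$ and $V_0=d(1+\epsilon)^2$. For normalization, take $h=(\sigma+\epsilon)\Psi(g)$ and $V_0=(\sigma+\epsilon)^2$. Lemma \ref{lm:drift} gives \eqref{eq:cond} in both cases.

For clipping, let $\phi(s)$ be the mean of $s+z_1$ clipped to $[-2\epsilon,2\epsilon]$. This function is odd and non-decreasing, and $\phi'(s)\ge\Pb(|z_1|<\epsilon)\ge1/2$ for $|s|\le\epsilon$. Hence $s\phi(s)\ge\frac12\min\{s^2,\epsilon|s|\}$, which gives $\kappa_0=\epsilon^2/2$. By \eqref{eq:trunc}, the clipped variable has second moment at most $2\min\{s^2,4\epsilon^2\}+C\epsilon^{2-p}\le8s\phi(s)+C\epsilon^{2-p}$. Thus $V_0=Cd\epsilon^{2-p}$.

The median of three independent copies of $z_i$ is symmetric, and its absolute value exceeds $s$ with probability at most $3\Pb(|z_i|>s)^2\le3s^{-2p}$. Its variance is finite because $2p>2$. Thus $\kappa=\|\nabla f(x)\|^2$ and $V_0=Cd$.
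\end{proof}

\subsection{The hard cost}\label{app:cost}

We use a randomly oriented chain restricted to a ball, following \cite{carmon,arjevani}, and compare the run with one on truncated costs, as in \cite{bubeck}. A chain whose links require accurate estimates of a direction also appears, for zeroth-order oracles, in \cite{zeroth}.

The cost has a double well along each hidden direction $u_i$, with a shallow well at $0$ and a deep well at $1$. A small tilt removes the shallow well of the first unfinished direction. The tilt acts only where the rest of the gradient is small, so $u_{j+1}$ stays hidden until a query comes close to $u_1+\cdots+u_j$.

Fix $r\in(0,1/4]$ and let $\delta=r/100$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1/4]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Let $\psi(0)=0$, and let $\psi'$ be the convolution of $\min\{1,2(y-2\delta)_+\}$ with a smooth even probability density supported in $[-\delta,\delta]$. Then $0\le\psi'\le1$, $\psi=0$ on $(-\infty,\delta]$ and $\psi'=1$ on $[2/3,\infty)$.

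Put $\omega(y)=y-\psi'(y)$. Then $|\omega'|\le1$, and $\omega$ is within $\delta$ of the function that equals $y$ for $y\le2\delta$, equals $4\delta-y$ on $[2\delta,\frac12+2\delta]$, and equals $y-1$ afterwards. In particular,
\begin{equation}\label{eq:omega}
\omega(y)\le3\delta\ \text{ and }\ |y|\le|\omega(y)|+5\delta\ \text{ for }y\le\tfrac12,\qquad|\omega|>r\ \text{ on }[\tfrac13,\tfrac23].
\end{equation}

Let $u_1,\ldots,u_m$ be orthonormal. Write $y_i=\ip x{u_i}$, $s_j=u_1+\cdots+u_j$ and $R=12\sqrt m$. For $0\le j\le m$, define
\[
G_j(x)=\Big\|x-\sum_{i\le j}\psi'(y_i)u_i\Big\|^2=\|x\|^2+\sum_{i\le j}\big(\omega(y_i)^2-y_i^2\big).
\]
Let $J$ be the least $i\le j$ with $y_i<1/2$. Set $B_j(x)=y_J\,\chi(G_j(x)/r^2)$, or $B_j(x)=0$ if there is no such $i$. Finally, let
\[
F_j(x)=\tfrac12\|x\|^2-\chi\big(\|x\|^2/R^2\big)\sum_{i\le j}\psi(y_i)-4\delta B_j(x).
\]

\begin{lemma}\label{lm:cost}
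There is a constant $\ell$, depending only on $r$, such that the following hold.
\begin{enumerate}
\item $\nabla F_m$ is $\ell$-Lipschitz and $F_m(0)-\inf F_m\le m$.
\item If $\|x\|>R$ or $y_m<1/2$, then $\|\nabla F_m(x)\|\ge\delta$.
\item Let $1\le j<m$. Then $\nabla F_m(x)=\nabla F_j(x)$ if $\|x\|>R$, and also if $\|x-s_j\|>r$ and $y_i<\delta$ for all $i>j$.
\item For $j\ge1$, $\|\nabla F_j-\nabla F_{j-1}\|\le6$ everywhere. Moreover, $\nabla F_j(x)=bx+\sum_{i\le j}a_iu_i$, where the coefficients are functions of $(\|x\|,y_1,\ldots,y_j)$ and $|a_j|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The function $B_j$ vanishes outside the closed set $\{G_j\le r^2\}$. On this set $|\omega(y_i)|\le r$ for all $i\le j$, so by \eqref{eq:omega} none of these $y_i$ lies in $[1/3,2/3]$. Hence $J$ is constant near each point of the set, $B_j$ is smooth, and $|y_J|\le2r$ there. We also have $\|\nabla G_j\|\le2\sqrt{G_j}$, and the eigenvalues of $\nabla^2G_j$ are among $2$ and $(\omega^2)''(y_i)$. Therefore
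\[
|B_j|\le2r,\qquad\|\nabla B_j\|\le9,\qquad\|\nabla^2B_j\|\le C_r.
\]
The sum $U=\sum_{i\le j}\psi(y_i)$ satisfies $0\le U\le\sqrt m\|x\|$, $\|\nabla U\|\le\sqrt m$ and $\|\nabla^2U\|\le2$. The cutoff $\vartheta=\chi(\|x\|^2/R^2)$ vanishes for $\|x\|\ge R$, and satisfies $\|\nabla\vartheta\|\le4/R$ and $\|\nabla^2\vartheta\|\le C/R^2$. So $\|\nabla(\vartheta U)\|\le5\sqrt m$ and $\|\nabla^2(\vartheta U)\|\le C$, which proves the Lipschitz bound. Also $F_m(0)=0$ and $F_m(x)\ge\frac12\|x\|^2-\sqrt m\|x\|-8\delta r\ge-m$.

2. If $\|x\|\ge R/2$, then $\|\nabla F_m\|\ge6\sqrt m-5\sqrt m-36\delta\ge\delta$. Otherwise,
\[
\nabla F_m(x)=x-\sum_{i\le m}\psi'(y_i)u_i-4\delta\nabla B_m(x).
\]
If $G_m\ge r^2/4$, its norm is at least $r/2-36\delta\ge\delta$. If $G_m<r^2/4$ and $y_m<1/2$, then $J$ exists and $\nabla B_m=u_J$. Hence $\ip{\nabla F_m}{u_J}=\omega(y_J)-4\delta\le-\delta$.

3. Both conditions define open sets, so it suffices to compare values. If $\|x\|>R$, both functions equal $\frac12\|x\|^2$. Under the second condition, $\psi(y_i)=0$ for $i>j$ and $G_m=G_j$. So $B_m$ and $B_j$ can differ only if $G_j<r^2$ and $y_i\ge1/2$ for all $i\le j$. In that case \eqref{eq:omega} gives $y_i>2/3$ for all $i\le j$, and then $G_j=\|x-s_j\|^2>r^2$, a contradiction.

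4. As in part 1, $\|\nabla(\vartheta\psi(y_j))\|\le5$, so the difference of the gradients has norm at most $5+72\delta\le6$. For the representation, regard $F_j$ as a function of $\|x\|^2,y_1,\ldots,y_j$ and apply the chain rule. On $\{G_j\le r^2\}$ we have $|y_j|\le1+r$, so $|2\omega(y_j)\omega'(y_j)-2y_j|\le3$. Hence $|a_j|\le1+4\delta(1+12/r)\le2$.
\end{proof}

\paragraph{Scaling} Let $\lambda=2\epsilon/\delta$ and
\[
f(x)=\frac{\lambda^2\ell}{L}F_m\Big(\frac{Lx}{\lambda\ell}\Big),\qquad m=\lfloor c_rK\rfloor.
\]
By Assumption \ref{as:dim}, we can choose $c_r$ so small that
\begin{equation}\label{eq:m}
m\le\frac{\delta^2K}{4\ell},\qquad m\le r^2d,\qquad\frac{\delta^2d}{576\,m}\ge10\log(2d+1/\epsilon).
\end{equation}
Increasing $K_0$ makes $m$ as large as needed. The first inequality ensures that $f$ satisfies Assumption \ref{as:cost}. From now on we rescale the queries, so that a query $x$ is answered by $\lambda\nabla F_m(x)$ plus noise. If $\|\nabla F_m(x)\|\ge\delta$, the corresponding gradient of $f$ has norm at least $2\epsilon$.

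\paragraph{The staged run} Fix an integer $n\ge1$. Using the same seed and noise sequence as the actual run, we run the method through stages $j=1,\ldots,m-1$. In stage $j$, a query $x$ is a \emph{hit} if $\|x-s_j\|\le r$. A hit ends the stage, and the query is passed unanswered to the next stage. Any other query is answered by $\lambda\nabla F_j(x)$ plus noise. A stage also ends once it has answered $n$ queries.

\begin{lemma}\label{lm:reduction}
Let $\gamma\in(0,1/2]$ and $n\le(2d+1/\epsilon)^3$. Let $(u_i)$ be a uniformly random orthonormal frame, independent of the seed and the noise sequence. Suppose that each stage ends in a hit with probability at most $\gamma/4$. Then the actual run satisfies $\Pb(X_t\le\epsilon^2)\le3/8$ for all $t\le(1-\gamma)n(m-1)$.
\end{lemma}

\begin{proof}
Fix $i\le m$. The queries answered in stages $j<i$ are determined by the seed, the noise and $u_1,\ldots,u_{i-1}$. Given these, $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Let $\mathcal E$ be the event that some query answered in some stage $j$ has $\|x\|\le R$ and $y_i\ge\delta$ for some $i>j$. By \eqref{eq:cap} and \eqref{eq:m},
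\[
\Pb(\mathcal E)\le nm^2\exp\big(-\delta^2d/(576m)\big)\le1/8.
\]
Outside $\mathcal E$, part 3 of Lemma \ref{lm:cost} shows by induction that all answers of the staged run agree with those of the actual run. By part 2, every answered query has $\|\nabla F_m\|\ge\delta$.

By Markov's inequality, with probability at least $3/4$ no more than $\gamma(m-1)$ stages end in a hit. The remaining stages answer at least $(1-\gamma)n(m-1)$ queries.
\end{proof}

A method that succeeds with probability $1/2$ on every cost also does so on a random cost. Whenever Lemma \ref{lm:reduction} applies, such a method therefore needs at least $(1-\gamma)n(m-1)$ queries.

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}

The upper bound is part 4 of Theorem \ref{thm:upper}. For the lower bound, take $r=1/4$, $\gamma=1/2$ and $n=1+\lfloor c_0d/\epsilon^2\rfloor$, where $c_0\le1$ is a small constant.

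We first bound the Kullback--Leibler divergence of a shift. By symmetry, concavity of the logarithm and the identity $|z_1+h|+|z_1-h|=2\max\{|z_1|,|h|\}$,
\[
\mathrm{KL}(z_1+h\,\|\,z_1)=(p+1)\,\E\log\frac{1+|z_1+h|}{1+|z_1|}\le(p+1)\,\E(|h|-|z_1|)_+\le3h^2 .
\]
Hence $\mathrm{KL}(z+h\,\|\,z)\le3\|h\|^2$ for $h\in\R^d$.

Fix a stage $j$, and condition on the seed, $u_1,\ldots,u_{j-1}$ and the earlier stages. Let $\Pb_1$ be the joint law of $u_j$ and the next $n-1$ answers when these are computed from $F_j$, ignoring hits. Let $\Pb_0$ be the same law with $F_{j-1}$ in place of $F_j$. The chain rule and part 4 of Lemma \ref{lm:cost} give
\[
\mathrm{KL}(\Pb_1\|\Pb_0)\le108\lambda^2(n-1)\le Cc_0d.
\]

Let $\mathcal A$ be the event that one of the $n$ resulting queries is within $r$ of $s_j$. The projection of such a query onto $\{u_1,\ldots,u_{j-1}\}^\perp$ is within $1/4$ of $u_j$, so its direction has inner product at least $1/2$ with $u_j$. Under $\Pb_0$ the queries are independent of $u_j$. Since $n\le(2d+1/\epsilon)^3\le e^{3d/K}$, the bound \eqref{eq:cap} gives $\Pb_0(\mathcal A)\le ne^{-d/16}\le e^{-d/32}$ for $K_0\ge96$. The data-processing inequality now yields
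\[
\Pb_1(\mathcal A)\le\frac{\mathrm{KL}(\Pb_1\|\Pb_0)+\log2}{\log(1/\Pb_0(\mathcal A))}\le32Cc_0+\frac{32}{d}\le\frac18,
\]
for small $c_0$ and large $K_0$. By Lemma \ref{lm:reduction}, $\Nall\ge n(m-1)/2\ge c(K+Kd/\epsilon^2)$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:eq}}\label{app:eq}

Take $r=\sqrt\gamma/4$. Let $Q$ be a uniformly random orthogonal matrix and $(v_i)$ a uniformly random orthonormal frame, independent of each other, of the seed and of $\{z^{(t)}\}$. Run the method with the frame $u_i=Qv_i$ and the noise $Qz^{(t)}$. By equivariance, its guarantee also holds for this noise. The frame $(u_i)$ is uniform and independent of $Q$, so Lemma \ref{lm:reduction} can be used once we bound the probability of a hit.

\begin{lemma}\label{lm:stage}
If $nm\le(1-\gamma)d$, $n\le\gamma d/8$ and $d\ge64/\gamma$, then each stage ends in a hit with probability at most $C_\gamma n(1/d+\epsilon^2/\sigma^2)$.
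\end{lemma}

\begin{proof}
We expose $Q$ gradually, as in the analysis of approximate message passing \cite{vamp}. Say that $Q$ is \emph{known only on} a subspace $W$, given a $\sigma$-algebra $\calG$, if $W$ and $Q|_W$ are $\calG$-measurable and, conditionally on $\calG$, $Q|_{W^\perp}$ is a uniform isometry from $W^\perp$ onto $(QW)^\perp$. By invariance of the uniform distribution, each of the following operations preserves this property.
\begin{enumerate}
\item[(a)] Reveal a variable that is conditionally independent of $Q$.
\item[(b)] For a $\calG$-measurable $w$, reveal $Qw$ and add $w$ to $W$.
\item[(c)] For a $\calG$-measurable $x$, reveal $Q^\top x$ and add it to $W$. Here $W$ either stays the same or gains a uniformly random direction of $W^\perp$.
\end{enumerate}

\emph{Step 1: the start of the stage.} Fix a stage $j$ and work on the event that exactly $k$ queries were answered before it, where $k\le nm$. This event and the $k$ answers are determined by the seed, $u_1,\ldots,u_{j-1}$ and $Qz^{(1)},\ldots,Qz^{(k)}$. For $k<t\le k+n$, let $I_t=\{i:|z_i^{(t)}|>\sigma\}$, and define
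\[
W_0=\operatorname{span}\Big(v_1,\ldots,v_{j-1},\ z^{(1)},\ldots,z^{(k)},\ \big\{e_i:i\in\textstyle\bigcup_tI_t\big\}\Big).
\]
Let $\calG$ initially be generated by the seed, $v_1,\ldots,v_{j-1}$, $z^{(1)},\ldots,z^{(k)}$, the sets $I_t$ and $Q|_{W_0}$. It contains the event above and determines the earlier answers. All its generators except the last are jointly independent of $Q$, so $Q$ is known only on $W_0$.

The sets $I_t$ are independent of the earlier stages, and $\E|I_t|\le d\sigma^{-p}=1$. Hence $\sum_t|I_t|\le\gamma d/8$, except with probability $8n/(\gamma d)$. In that case $\dim W_0^\perp\ge3\gamma d/4$, because $k\le(1-\gamma)d$ and $m\le\gamma d/16$.

Now reveal $v_j$, using (a). It is uniform on the unit sphere of $\{v_1,\ldots,v_{j-1}\}^\perp$, a space that contains $W_0^\perp$. Thus $\dist(v_j,W_0)^2$ has a possibly degenerate beta distribution, with mean at least $3\gamma/4$ and variance at most $1/d$. It exceeds $\gamma/2$, except with probability $16/(\gamma^2d)$. We assume below that neither exception occurs.

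\emph{Step 2: processing a query.} Let $x$ be the current query. It is $\calG$-measurable by induction. Reveal $Q^\top x$, using (c). This determines $y_i=\ip{Q^\top x}{v_i}$ for $i\le j$, and hence the coefficients in part 4 of Lemma \ref{lm:cost} and whether $x$ is a hit. If it is a hit, then
\begin{equation}\label{eq:hit}
\dist(v_j,W)^2\le\Big\|Q^\top x-\sum_{i<j}v_i-v_j\Big\|^2\le r^2=\gamma/16.
\end{equation}
Otherwise, let $t$ be the index of the query. Reveal $z^{(t)}$, using (a). Its conditional law is that of $z$ given $\{i:|z_i|>\sigma\}=I_t$. Then apply (b) to $w=z^{(t)}+\lambda a_jv_j$. The answer
\[
\lambda bx+\lambda\sum_{i<j}a_iu_i+Qw
\]
is now $\calG$-measurable, and so is the next query. Each query adds at most two dimensions to $W$, so $\dim W^\perp\ge3\gamma d/4-2n\ge\gamma d/2$ throughout the stage.

\emph{Step 3: the distance decreases slowly.} Let $D=\dist(v_j,W)^2\le1$, and suppose that $D>0$. Let $\Pi$ be the projection onto $W^\perp$, and put $q=\Pi v_j/\sqrt D$ and $\Pi'=\Pi-qq^\top$. Adding a vector $w\notin W$ to $W$ decreases $D$ by
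\[
D\,\ip qw^2/\|\Pi w\|^2.
\]
In operation (c), the conditional mean of this decrease is at most $1/\dim W^\perp\le2/(\gamma d)$. In operation (b) we have $\Pi'w=\Pi'z^{(t)}$, since $\Pi'v_j=0$. The decrease is therefore at most
\[
\frac{\big(\ip q{z^{(t)}}+\lambda a_j\sqrt D\big)^2}{\|\Pi'z^{(t)}\|^2}.
\]
Here $q$, $\Pi'$, $a_j$ and $D$ are determined before $z^{(t)}$ is revealed. The space $W^\perp$ is orthogonal to $e_i$ for $i\in I_t$, by the choice of $W_0$. Lemma \ref{lm:step}, with $\gamma/2$ in place of $\gamma$, bounds the conditional mean by $C_\gamma(1/d+\epsilon^2/\sigma^2)$.

The total decrease of $D$ during the stage thus has mean at most $C_\gamma n(1/d+\epsilon^2/\sigma^2)$. By \eqref{eq:hit}, a hit requires a decrease of at least $\gamma/4$. Markov's inequality and the two exceptional probabilities from Step 1 give the claim.
\end{proof}

To prove \eqref{eq:lower}, choose
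\[
n=\Big\lfloor\min\big\{c'_\gamma\sigma^2/\epsilon^2,\ (1-\gamma)d/m\big\}\Big\rfloor .
\]
If $n=0$, then $\sigma^2/\epsilon^2<1/c'_\gamma$ and \eqref{eq:lower} follows from Theorem \ref{thm:all}. Otherwise, take $c'_\gamma$ small, and take $K_0$ so large that $m\ge8/\gamma$ and $C_\gamma(1/m+c'_\gamma)\le\gamma/4$. Lemmas \ref{lm:stage} and \ref{lm:reduction} then give $\Neq\ge(1-\gamma)n(m-1)$.

If the first term attains the minimum in the definition of $n$, this bound is at least $c_\gamma K\sigma^2/\epsilon^2$. If the second does, then $nm\ge(1-\gamma)d-m\ge(1-2\gamma)d$, and the bound is at least $(1-4\gamma)d$. Replacing $\gamma$ by $\gamma/4$ completes the proof. \qed

\subsection{Proofs of Lemma \ref{lm:basis} and the upper bound in Theorem \ref{thm:eq}}

\begin{proof}[Proof of Lemma \ref{lm:basis}]
Quietness does not depend on $g$, so let $g=0$. Put $n=\lfloor(1+\gamma)d\rfloor$ and $l=\lceil(1+\gamma/2)d\rceil$, and choose $M$ with $\Pb(|z_1|>M)\le\gamma/8$. For each $i$, the number of indices $k\le n$ with $|z_i^{(k)}|>M$ has mean at most $\gamma d/4$, whereas $n-l\ge\gamma d/2-2$. By Hoeffding's inequality, for large $d$ all the $e_i$ are quiet, except with probability $de^{-c\gamma^2d}$.

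Suppose that a quiet vector has $\ell_p$ norm greater than $\Lambda$. Then, for some $S\subset[n]$ with $|S|=l$, the polytope
\[
\big\{(v,b)\in\R^{d+1}:\ |\ip v{z^{(k)}}-b|\le M\ \text{ for all }k\in S\big\}
\]
contains a point with $\|v\|_p>\Lambda$. Almost surely, any $d+1$ of the vectors $(z^{(k)},-1)$ are linearly independent, so the polytope is compact. As $\|v\|_p$ is convex, some vertex also has $\|v\|_p>\Lambda$. This vertex solves the equations $\ip v{z^{(k)}}-b=\pm M$ for $k$ in a set $S_0\subset S$ of size $d+1$.

There are at most $4^n\le16^d$ choices of $S$, $S_0$ and the signs. For a fixed choice, the solution $(v,b)$ depends only on the samples in $S_0$. Given these samples, if $\|v\|_p>\Lambda$, then by part 2 of Lemma \ref{lm:noise} each of the other constraints holds with probability at most $CM/\Lambda$, independently. There are $l-d-1\ge\gamma d/4$ such constraints. Choose $\Lambda$ so that $(CM/\Lambda)^{\gamma/4}\le1/32$. A union bound shows that a quiet vector with $\|v\|_p>\Lambda$ exists with probability at most $2^{-d}$. For large $d$, the two failure probabilities sum to less than $1/6$.
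\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
The second bound is attained by normalized SGD, by Theorem \ref{thm:upper}. For the first, query the origin $\lfloor(1+\gamma)d\rfloor$ times. The orthonormal bases consisting of quiet vectors form a compact set. Select its lexicographically least element, or an arbitrary basis if the set is empty. Then run median SGD in the selected basis.

On the event of Lemma \ref{lm:basis}, the set is non-empty and each selected vector $v$ has $\|v\|_p\le\Lambda$. For fresh noise, $\ip vz$ is symmetric and $\Pb(|\ip vz|>s)\le C\Lambda^ps^{-p}$, by Lemma \ref{lm:noise}. The median of three copies therefore has mean zero and variance at most $C_\gamma$. So \eqref{eq:cond} holds with $\kappa_0=\epsilon^2$ and $V_0=C_\gamma d$. After $C_\gamma(K+Kd/\epsilon^2)$ further queries, the method has succeeded with probability at least $\frac56\cdot\frac23>\frac12$.

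The set of quiet vectors rotates with the data, and the argument applies to every basis of quiet vectors. The same guarantee thus holds when the noise is $Qz^{(t)}$, for any orthogonal $Q$. Running the method in a uniformly random coordinate system makes it equivariant and preserves the guarantee.
\end{proof}

The last assertion of Theorem \ref{thm:eq} follows from \eqref{eq:lower} and \eqref{eq:upper} with $\gamma=1/4$, together with $\Neq\ge\Nall$ and Theorem \ref{thm:all}.

\subsection{Proof of Theorem \ref{thm:joint}}\label{app:joint}

Fix $t$, condition on $w=\nabla f(x^{(t)})$, and let $w^+=\nabla f(x^{(t+1)})$. Then $w^+=w-\Psi(w+z)$, where $\Psi=\mu\eta_t\Psi_t$ is a joint map. Let $\nu=\calN(\sigma)$ for this map. By part 3 of Lemma \ref{lm:drift}, there are constants $c_1,C_1$ such that
\begin{equation}\label{eq:rec}
\E\|\Psi(w+z)\|^2\ge c_1\nu^2\sigma^2,\qquad\E\|w^+\|^2\ge(1-C_1\nu)\|w\|^2+c_1\nu^2\sigma^2.
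\end{equation}

We claim that $\nu>1/C_1$ implies $\E\|w^+\|^2\ge c_2\sigma^2$ for every $w$. If $\|w\|\le\sqrt{c_1}\,\sigma/(2C_1)$, this follows from the first bound in \eqref{eq:rec} and the triangle inequality in $L^2$. Otherwise, let $\Pi$ be the projection onto $w^\perp$. The step is parallel to $w+z$, so
\[
\|w^+\|\ge\dist\big(w,\R(w+z)\big)=\frac{\|w\|\,\|\Pi z\|}{\|w+z\|}.
\]
By Lemma \ref{lm:noise}, with probability at least $1/2$ both $\|z\|\le C\sigma$ and $\|\Pi z\|\ge c\sigma$ hold. The right-hand side is then at least a constant multiple of $\sigma$, which proves the claim.

Let $D_t=\E\|\nabla f(x^{(t)})\|^2$, $C_2=C_1^2/(4c_1)$ and $C_3=\max\{2C_2,1/c_2\}$. We show by induction that $D_t\ge b_t:=(D_1^{-1}+C_3t/\sigma^2)^{-1}$. This is clear for $t=1$. If $\nu>1/C_1$, then $D_{t+1}\ge c_2\sigma^2\ge b_{t+1}$. If $\nu\le1/C_1$, then \eqref{eq:rec} gives
\[
D_{t+1}\ge(1-C_1\nu)b_t+c_1\nu^2\sigma^2\ge b_t\big(1-C_2b_t/\sigma^2\big).
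\]
Since $C_2b_t/\sigma^2\le1/2$, we conclude that $D_{t+1}^{-1}\le b_t^{-1}+2C_2/\sigma^2\le b_{t+1}^{-1}$. \qed

\end{document}
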